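# What Can Be Guaranteed on Every Sliding Window in a Non-Stationary Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-sliding-window return was recently proposed as a bridge between the discounted and average returns in stationary and non-stationary environments. We determine how much of it an agent can guarantee on every window when rewards and transitions change arbitrarily over time, among finitely many modes at each state. The answer can be strictly below both classical optimal values. As $k$ grows, the guarantee per step converges, at a polynomial rate, to the best worst-case average return of a *stationary* policy. For no $k$ can any policy exceed this number, even with a clock, unlimited memory and full knowledge of the past. We assume no ergodicity, and the result holds in every finite zero-sum stochastic game. The proof rests on a lexicographic Bellman inequality that characterizes the stationary value. It also shows that clock-free finite memory, even hidden and randomized, never improves the optimal worst-case average return. Finally, we compute the limiting guarantee in the Big Match over a lifetime of $e^{\theta k}$ steps, and we show that the main theorem fails for a compact convex set of modes.

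## 1 Introduction

The discounted return and the average return are the standard objectives of reinforcement learning. The paper *A Unified Objective for On-Policy Reinforcement Learning in Stationary and Non-Stationary Environments* (Anonymous) proposes a third: the sum $G_k^t$ of the $k$ rewards starting at time $t$, with $t$ sliding along the trajectory. That paper compares the surrogate losses of the three objectives within one fixed Markov decision process (MDP), and calls a task non-stationary when it lacks a stationary state distribution.

We also allow the MDP itself to change over time. Sliding then makes a demand that the classical objectives do not make. Discounting forgives a bad stretch that comes late, and averaging forgives bad stretches that are rare. A guarantee on every window forgives neither. This leads to our question:

*How much return can an agent guarantee on every sliding window of a non-stationary environment, and how much memory does it need?*

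One might expect memory to be essential. For the average return it is: in the Big Match, history-dependent policies guarantee almost $1/2$, while stationary policies guarantee $0$ (Blackwell & Ferguson (1968)). For sliding windows we prove that this advantage always disappears.

The contributions are as follows.

(1) Let $v$ be the supremum of the worst-case average returns of stationary policies, and let $W_k^*$ be the best guarantee per step on all windows of length $k$. We prove that
$$v-Ck^{-\alpha}\le W_k^*\le v,$$
where $C,\alpha>0$ depend on the model. Against any policy, one sequence of MDPs, fixed in advance, enforces the bound $v+\varepsilon$ for all $k$ at once (Theorem 2).

(2) We characterize $v$ as the least solution of a lexicographic Bellman inequality (Theorem 1). We deduce that no finite-state controller has a worst-case average return above $v$ (Theorem 3).

(3) We examine the two hypotheses of an unlimited lifetime and finitely many modes. For the first, we find the exact transition from $1/2$ to $0$ in the Big Match (Theorem 4). Without the second, $v$ can be $0$ while $W_k^*\to1$ (Theorem 5).

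## 2 Related Works

Our model is a finite zero-sum stochastic game (Shapley (1953)), or an $s$-rectangular polyhedral robust MDP with a time-varying adversary. Its discounted values converge (Bewley & Kohlberg (1976)), and history-dependent policies approach the limit in average return (Mertens & Neyman (1981)). Stationary policies may fall short. Grand-Clément et al. (2023) discuss this gap for robust MDPs.

The closest results give conditions under which stationary policies suffice. Flesch et al. (1998) show that they are $\varepsilon$-optimal if an exactly optimal strategy exists. Chatterjee & Ibsen-Jensen (2015) show that they guarantee average rewards arbitrarily close to the maximal reward $1$ whenever finite-memory strategies with deterministic updates do. Theorem 3 extends the latter statement to all values and to hidden random updates. Theorem 2 places no restriction on memory. Hansen et al. (2018; 2025) study how much memory near-optimal play requires.

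Shifted windows appear in the one-player theory of Renault (2011). Ziliotto (2016) studies games with general stage weights known in advance. Pathwise window objectives are studied by Chatterjee et al. (2015) and Gaba & Guha (2026). Neyman (2026) examines the Big Match under translation-invariant evaluations, and notes that a stationary strategy keeps its guarantee under all of them. Corollary 2 is a converse for every finite game. We claim no novelty for its Big Match case.

The proofs borrow several ideas. Restricting to moves that preserve a value follows Flesch et al. (1998). Ranking the states follows de Alfaro & Henzinger (2000). The vanishing-discount limit with possibly infinite relative values follows Schäl (1993).

## 3 Preliminaries

Let $S$, $A$ and $B$ be finite sets of states, actions and *modes*. In state $s$, action $a$ and mode $b$ give a reward $r(s,a,b)\in[0,1]$ and a next state drawn from $P(\cdot|s,a,b)$. We extend $r$ and $P$ linearly to mixed actions $x\in\mathcal P(A)$. The initial state is $s_0$.

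Each $\beta\in B^S$ defines an MDP. An *environment* is a sequence $e=(\beta_0,\beta_1,\dots)$ in $B^S$, and the mode at time $t$ is $\beta_t(s_t)$. A *policy* $\pi$ draws $a_t$ from a distribution depending on $(s_0,a_0,\beta_0,\dots,s_{t-1},a_{t-1},\beta_{t-1},s_t)$. It is *stationary* if this distribution is a fixed function $\pi(s_t)$. Write $r_t$ for the reward at time $t$. The case $|B|=1$ is an arbitrary finite MDP.

In Section 4, the upper bounds use only these oblivious environments. The lower bounds also hold against an adversary who sees the whole past, but not the current action. The results therefore apply to stochastic games as well.

For a scalar or vector function $g$ on $S$, define its drift by
$$Dg(s,x,b)=\sum_{s'}P(s'|s,x,b)\,g(s')-g(s).$$
The symbol $\preceq$ denotes lexicographic order, which is preserved by nonnegative linear combinations. A sum of vectors that are each $\preceq0$ is zero only if every summand is zero.

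### 3.1 Discounted Return

The optimal worst-case discounted return is
$$v_\gamma(s_0)=\sup_\pi\inf_e\,(1-\gamma)\,\mathbb E_{\pi,e}\sum_{t\ge0}\gamma^tr_t.$$
It is attained by a stationary policy (Shapley (1953)) and has a limit $v_\infty$ as $\gamma\to1$.

### 3.2 Average Return

Define the worst-case average return and the *stationary value* by
$$\rho^\pi(s_0)=\inf_e\liminf_{n\to\infty}\frac1n\mathbb E_{\pi,e}\sum_{t<n}r_t,\qquad v(s_0)=\sup_{\pi\text{ stationary}}\rho^\pi(s_0).$$

In the *Big Match* there is one non-absorbing state, whose mode is a bit $y_t$. The agent may stay and receive $1-y_t$, or quit and receive $y_t$ now and at every later step. Here $v_\gamma=1/2$ for all $\gamma$. However, $v=0$: a stationary policy that never quits fails against $y\equiv1$, and every other one fails against $y\equiv0$.

## 4 The $k$-Sliding-Window Guarantee

With $G_k^t=\sum_{i=t}^{t+k-1}r_i$, define
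$$W_k(\pi,e)=\inf_{t\ge0}\frac1k\mathbb E_{\pi,e}[G_k^t],\qquad W_k(\pi)=\inf_eW_k(\pi,e),\qquad W_k^*=\sup_\pi W_k(\pi).$$
The windows start at deterministic times and are judged in expectation. In particular, the environment cannot select a window after seeing the agent's bad luck.

### 4.1 Characterization of the Guarantee

We first describe $v$ from below. A *certificate* is a triple $(\pi,g,h)$, with $\pi$ stationary and $g,h:S\to\mathbb R$, such that for all $s$ and $b$,
$$\big(Dg(s,\pi(s),b),\ \ r(s,\pi(s),b)-g(s)+Dh(s,\pi(s),b)\big)\succeq0.\tag{1}$$

**Lemma 1** (Certificates).

*(a) For each certificate there is $M$ such that $\mathbb E_{\pi,e}[G_k^t]\ge kg(s_0)-M$ for all $s_0,e,k,t$. In particular, $g\le v$.*

*(b) For each $\varepsilon>0$ there is a certificate with $g\ge v-\varepsilon$ at every state.*

The main step is a matching description from above.

**Theorem 1** (Lexicographic Bellman inequality). *There are an ordered partition $C_1,\dots,C_L$ of $S$ and a function $h:S\to\mathbb R$ with the following property. Put $U=(v,-\mathbf 1_{C_1},\dots,-\mathbf 1_{C_L})$. For every $s\in S$ and $x\in\mathcal P(A)$ there is $b\in B$ such that*
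$$\big(DU(s,x,b),\ \ r(s,x,b)-v(s)+Dh(s,x,b)\big)\preceq0.\tag{2}$$
*Moreover, $v$ is the pointwise least function for which such a partition and such an $h$ exist.*

So the environment can always either decrease the potential $U$, or preserve it while holding the reward to $v$ up to a telescoping term. A policy with memory may concede smaller and smaller decreases forever. We handle this by passing to a limit of the policy's continuations at which $U$ is minimal. A guarantee on windows of fixed length survives this limit.

**Theorem 2** (Sliding-window value).

*(a) For every policy $\pi$ and every $\varepsilon>0$, there is an environment $e$ such that $W_k(\pi,e)\le v(s_0)+\varepsilon$ for all $k\ge1$.*

*(b) There are $C,\alpha>0$ and stationary policies $\pi_k$ such that $W_k(\pi_k)\ge v(s_0)-Ck^{-\alpha}$ for all $k\ge1$.*

*Consequently, $v(s_0)-Ck^{-\alpha}\le W_k^*\le v(s_0)$.*

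### 4.2 Comparison with the Discounted Return

By Theorem 2, the window and discounted values have the same limit exactly when $v(s_0)=v_\infty(s_0)$. Otherwise, no matching of $k\to\infty$ with $\gamma\to1$ reconciles them. For an agent that will deploy a stationary policy, the window is the reliable surrogate.

**Corollary 1** (Consistency). *If $\pi$ maximizes $W_k$ among stationary policies, then $\rho^\pi(s_0)\ge v(s_0)-Ck^{-\alpha}$. In contrast, there is a model with $v(s_0)=1/3$ in which, for every $\gamma\in(0,1)$, every stationary discount-optimal policy has $\rho^\pi(s_0)=0$.*

The first claim holds because tiling time by windows gives $\rho^\pi(s_0)\ge W_k(\pi)$. For the second, let $s_0$ have reward $0$ and offer a choice between entering the Big Match and receiving $1/3$ forever. Discounting always selects the Big Match.

### 4.3 Comparison with the Average Return

The smallest value of a Banach limit on a bounded sequence $(c_t)$ is $\sup_k\inf_t\frac1k\sum_{i=t}^{t+k-1}c_i$ (Sucheston (1967)). Since Theorem 2(a) uses one environment for all $k$, we obtain the following.

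**Corollary 2** (All shift-invariant averages). *With $\mathrm{Lim}$ ranging over Banach limits,*
$$\sup_\pi\inf_e\min_{\mathrm{Lim}}\ \mathrm{Lim}_t\,\mathbb E_{\pi,e}[r_t]=v(s_0).$$

For the ordinary average return, unlimited memory can beat $v$. Consider instead a *finite-state controller*. It keeps a memory $z_t$ in a finite set, draws $a_t$ given $(s_t,z_t)$, and draws $z_{t+1}$ given $(z_t,s_t,a_t,\beta_t,s_{t+1})$. Both rules are independent of $t$, and $z_0$ may be random.

**Theorem 3** (Finite memory). *For every finite-state controller $\pi$ and every $\varepsilon>0$, there is an environment $e$ with*
$$\limsup_{n\to\infty}\frac1n\mathbb E_{\pi,e}\sum_{t<n}r_t\le v(s_0)+\varepsilon.$$

Independence of $t$ is necessary here, because hidden finite memory with a clock is near-optimal in the Big Match (Hansen et al. (2018)).

## 5 Examples

### 5.1 A Finite Lifetime

Define $W^*_{k,T}$ like $W_k^*$, but using only the windows with $0\le t\le T$. The function
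$$I(p)=(1-2p)\ln\frac{1-p}{p}$$
decreases strictly from $\infty$ to $0$ on $(0,1/2]$.

**Theorem 4** (Lifetime law). *In the Big Match, suppose that $k\to\infty$ and $(\ln T)/k\to\theta\in[0,\infty)$. Then $W^*_{k,T}\to p_\theta$, where $p_\theta\in(0,1/2]$ solves $I(p_\theta)=\theta$.*

Thus memory keeps its full advantage over subexponential lifetimes, and loses it continuously on the exponential scale.

### 5.2 Infinitely Many Modes

**Theorem 5** (Finiteness of $B$ is needed). *There is a model with four states, two actions and a compact convex set of modes at one state, in which $v(s_0)=0$ and $W_k^*\ge1-5k^{-1/6}$ for all $k$.*

## 6 Conclusion

With finitely many modes, the return that can be guaranteed on every long window is the long-run return that can be guaranteed without memory. This result concerns the objective, and does not assert that the sliding-window PPO algorithm of Anonymous finds such a policy. Our general proof locates the bad window by compactness. How late that window may be, in models other than the Big Match, is left open.

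## A Proof of Lemma 1

(a) There are finitely many pairs $(s,b)$. We may therefore add to $h$ a large multiple of $g$, and then a constant, so that at every $(s,\pi(s),b)$,
$$Dg\ge0,\qquad r+Dh\ge g(s),\qquad 0\le h\le M\tag{3}$$
for some $M$. Then $g(s_t)$ is a submartingale, and
$$\mathbb E[r_t+h(s_{t+1})-h(s_t)]\ge\mathbb E\,g(s_t)\ge g(s_0).$$
Summing over a window gives the claim. Taking $t=0$ and $k\to\infty$ gives $g\le\rho^\pi\le v$.

(b) Against a stationary $\pi$, the environment controls a finite MDP with action set $B$. We use the multichain optimality equations (Puterman (1994), Chapter 9). They state that the minimal gain $g$ is attained by a constant $\beta$ and that, for some $h$ and at every state,
$$\min_bDg=0,\qquad \min_{b:\,Dg=0}(r-g+Dh)=0.$$
Hence every stationary $\pi$ has a certificate with $g=\rho^\pi$.

Next, rewrite (1) as
$$\sum_{s'}P(s'|s,\pi(s),b)\,(g,h)(s')+\big(0,\ r(s,\pi(s),b)-g(s)\big)\succeq(g,h)(s).$$
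Given finitely many certificates $(\pi_j,g_j,h_j)$, use at each state $s$ the data of one for which $(g_j,h_j)(s)$ is lexicographically largest. In that certificate's inequality at $s$, the vectors at the successor states can only increase. So the result is a certificate with $g=\max_jg_j$. Apply this to one $\varepsilon$-optimal stationary policy for each initial state. $\square$

## B Proof of Theorem 1

We first show that $v$ cannot be improved on a subset of one of its level sets.

**Lemma 2** (No local improvement). *Let $Z\ne\emptyset$ satisfy $v=c$ on $Z$. There are no mixed actions $(x_s)_{s\in Z}$, function $u:Z\to\mathbb R$ and $\delta>0$ such that every pair $(s,b)\in Z\times B$ satisfies one of the following:*

*(i) $Dv(s,x_s,b)>0$;*

*(ii) $P(Z|s,x_s,b)=1$ and $r(s,x_s,b)+Du(s,x_s,b)\ge c+\delta$.*

*Proof.* Suppose they exist. Choose $\varepsilon\in(0,\delta)$ so that $2\varepsilon$ is smaller than each of the finitely many positive drifts in (i). By Lemma 1, there is a certificate $(\pi,g,h)$ with $v-\varepsilon\le g\le v$. Form $(\pi',g',h')$ by replacing its data at each $s\in Z$ with $(x_s,c+\varepsilon,u(s))$. Then $g'\ge g$, strictly on $Z$. We check (1) in three cases.

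- Let $s\notin Z$. If $P(Z|s,\pi(s),b)>0$, then $Dg'>Dg\ge0$. Otherwise the inequality is unchanged.
- Let $s\in Z$ and suppose (i) holds. Then $Dg'\ge Dv-2\varepsilon>0$.
- Let $s\in Z$ and suppose (ii) holds. Then $Dg'=0$ and $r-g'+Dh'\ge\delta-\varepsilon>0$.

We have obtained a certificate with $g'>v$ on $Z$, contradicting Lemma 1(a). $\square$

Taking $Z=\{s\}$ in Lemma 2 shows that the set
$$B(s,x)=\{b:Dv(s,x,b)\le0\}$$
is nonempty for all $s$ and $x$.

*Construction of the partition.* Suppose that $C_1,\dots,C_{i-1}$ have been chosen and that the set $Y$ of remaining states is nonempty. Put
$$c=\min_Yv,\qquad Z=\{s\in Y:v(s)=c\}.$$
We will choose a nonempty $C_i\subseteq Z$ and define $h$ on it, so that (2) holds on $C_i$ regardless of later choices. Call $x$ *sealed* at $s\in Z$ if $P(Z|s,x,b)=1$ for every $b\in B(s,x)$.

Suppose $x$ is not sealed at $s$. Then some $b\in B(s,x)$ leaves $Z$ with positive probability. Since $v>c$ on $Y\setminus Z$ and $Dv\le0$, this mode enters $C_1\cup\dots\cup C_{i-1}$ with positive probability. The first $i$ coordinates of $DU$ are
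$$Dv,\ -P(C_1|s,x,b),\ \dots,\ -P(C_{i-1}|s,x,b).$$
All are nonpositive and at least one is negative, so (2) holds.

Only sealed actions remain. If some $s\in Z$ has none, take $C_i=\{s\}$ and $h(s)=0$. Otherwise, for $\gamma\in(0,1)$, the contraction principle gives $u_\gamma\in\mathbb R^Z$ with
$$u_\gamma(s)=\sup_{x\text{ sealed at }s}\ \min_{b\in B(s,x)}\Big[r(s,x,b)+\gamma\sum_{s'\in Z}P(s'|s,x,b)\,u_\gamma(s')\Big].$$
We claim that
$$(1-\gamma)\min_Zu_\gamma\le c.\tag{4}$$
If not, write the left side as $c+2\delta$ with $\delta>0$. Choose sealed actions $x_s$ within $\delta$ of the suprema. For $b\in B(s,x_s)$ we get
$$r+D(\gamma u_\gamma)\ge(1-\gamma)u_\gamma(s)-\delta\ge c+\delta.$$
Every other $b$ satisfies (i). This contradicts Lemma 2 and proves (4).

Put $h_\gamma=u_\gamma-\min_Zu_\gamma$. Along a sequence $\gamma\to1$, these vectors converge in $[0,\infty]^Z$ to some $\bar h$ with minimum $0$. Let $C_i=\{s\in Z:\bar h(s)<\infty\}$, and set $h=\bar h$ on $C_i$.

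Fix $s\in C_i$ and $x$ sealed at $s$. By (4), for each $\gamma$ some $b\in B(s,x)$ satisfies
$$r(s,x,b)+\gamma\sum_{s'\in Z}P(s'|s,x,b)\,h_\gamma(s')\le h_\gamma(s)+c.$$
One $b$ works infinitely often along the sequence. The right side stays bounded and $h_\gamma\ge0$, so $P(C_i|s,x,b)=1$. Passing to the limit gives $r+Dh\le c$. Since $U$ is constant on $C_i$, we also have $DU=0$, and (2) follows. The construction ends after at most $|S|$ rounds.

*Minimality.* Suppose that (2) holds with a function $v'$ in place of $v$, for some partition and some $h$. Given a stationary $\pi$, choose $\beta(s)$ by (2) with $x=\pi(s)$. Let $d$ be the Cesàro limit of the state distributions of the resulting Markov chain from $s_0$.

Since $d$ is invariant, $\sum_sd(s)DU=0$. Thus $DU=0$ on the support of $d$, and there $r+Dh\le v'$. Averaging under $d$ and using $Dv'\le0$ gives
$$\rho^\pi(s_0)\le\sum_sd(s)v'(s)\le v'(s_0).$$
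Hence $v\le v'$. $\square$

## C Proof of Theorem 2

We encode a policy by its state-action distributions under all environments. A *flow* $m$ assigns to each finite word $w$ over $B^S$ a distribution $m_w\in\mathcal P(S\times A)$, subject to
$$\sum_am_{w\beta}(s',a)=\sum_{s,a}m_w(s,a)\,P(s'|s,a,\beta(s))\quad\text{for all }w,\beta,s'.\tag{5}$$
A policy induces a flow: $m_w$ is the law of $(s_t,a_t)$ at $t=|w|$, under any environment beginning with $w$. This is well defined because the policy sees only past MDPs.

Flows form a compact metrizable space in the product topology. For each word $w$, the *shift* $m\mapsto m^w$, given by $(m^w)_u=m_{wu}$, is continuous. Write $e|t$ for the first $t$ letters of $e$, and put
$$\langle m,g\rangle=\sum_{s,a}m_\emptyset(s,a)\,g(s),\qquad R_t(m,e)=\sum_{s,a}m_{e|t}(s,a)\,r(s,a,\beta_t(s)).$$
Both are continuous in $m$. For the flow of a policy, $R_t(m,e)=\mathbb E_{\pi,e}[r_t]$.

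Take $U$ and $h$ from Theorem 1, and let $H=\max h-\min h$.

**Lemma 3** (Holding a limit of continuations). *Let $m$ be a flow, and let $\mathcal K$ be the closure of the set of its shifts. There are $f\in\mathcal K$ and an environment $e^*$ such that, for every $N$,*
$$\sum_{t<N}R_t(f,e^*)\le N\langle m,v\rangle+H,\qquad\langle f^{e^*|N},v\rangle\le\langle m,v\rangle.$$

*Proof.* The set $\mathcal K$ is compact, contains $m$, and is closed under shifts. Minimizing one coordinate at a time shows that the set $\mathcal K_0$ of lexicographic minimizers of $\langle\cdot,U\rangle$ on $\mathcal K$ is nonempty. Every $f\in\mathcal K_0$ satisfies $\langle f,v\rangle\le\langle m,v\rangle$.

Given $f\in\mathcal K_0$, write $f_\emptyset(s,a)=\mu(s)x_s(a)$, with $x_s$ arbitrary when $\mu(s)=0$. Choose $\beta(s)$ by (2) for the pair $(s,x_s)$. By (5),
$$\langle f^\beta,U\rangle-\langle f,U\rangle=\sum_s\mu(s)\,DU(s,x_s,\beta(s)).$$
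Each summand is $\preceq0$, while minimality makes the sum $\succeq0$. Hence every summand vanishes, and $f^\beta\in\mathcal K_0$. It also follows that the last coordinate in (2) is nonpositive whenever $\mu(s)>0$. Averaging that coordinate under $\mu$ gives
$$\sum_s\mu(s)\,r(s,x_s,\beta(s))+\langle f^\beta,h\rangle-\langle f,h\rangle\le\langle m,v\rangle.$$
Repeat this step from $f^\beta$ to generate $e^*$, and sum the inequalities. $\square$

*Proof of (a).* Let $m$ be the flow of $\pi$. We construct words $w_0=\emptyset,w_1,w_2,\dots$, each extending the previous one, with
$$\langle m^{w_N},v\rangle\le v(s_0)+\varepsilon(1-2^{-N}).\tag{6}$$

Given $w_{N-1}$, apply Lemma 3 to $m^{w_{N-1}}$ to obtain $f$ and $e^*$. Choose a word $u$ for which $m^{w_{N-1}u}$ is close to $f$. By continuity, we can ensure that it satisfies the two inequalities of the lemma at this $N$, with errors at most $1$ and $\varepsilon2^{-N}$ respectively. Set $w_N=w_{N-1}\,u\,(e^*|N)$. Then (6) holds, and the last $N$ steps of $w_N$ have total expected reward at most
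$$N(v(s_0)+\varepsilon)+H+1.$$

Let $e$ be the environment extending all these words. For any $k$ and $n$, split the stretch with $N=nk$ into $n$ windows. One of them has expected reward per step at most $v(s_0)+\varepsilon+(H+1)/(nk)$. Letting $n\to\infty$ proves (a).

*Proof of (b).* For $M\ge0$, let $\phi(M)$ be the supremum of $g(s_0)$ over triples $(\pi,g,h)$ satisfying (3). Such triples exist, since we may take $g=h=0$. By Appendix A, $\phi(M)$ increases to $v(s_0)$.

The constraints (3) are polynomial, so $\phi$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable that tends to $0$ at infinity is $O(M^{-\kappa})$ for some $\kappa>0$ (Bochnak et al. (1998)). Apply this to $v(s_0)-\phi(M)$.

Finally, (3) implies $W_k(\pi)\ge g(s_0)-M/k$. Take $M=\sqrt k$ and a triple with $g(s_0)\ge\phi(M)-1/k$. This proves (b) with $\alpha=\min(\kappa,1)/2$. $\square$

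## D Proof of Theorem 3

Let $F(\nu)$ be the flow of the controller when $(s_0,z_0)$ has law $\nu$. Markov kernels do not expand $\ell_1$ distance, so
$$\|F(\nu)_u-F(\nu')_u\|_1\le\|\nu-\nu'\|_1\quad\text{for every word }u.\tag{7}$$

Let $m$ be the flow from the actual initial law, and let $\nu_w$ be the law of the state and memory after the word $w$. The rules do not depend on time, so $m^w=F(\nu_w)$. The laws $\nu_w$ lie in a finite-dimensional simplex. Hence the flow $f$ in Lemma 3 equals $F(\nu^*)$ for some $\nu^*$ in their closure.

Choose $w$ with $\|\nu_w-\nu^*\|_1\le\varepsilon$. By (7), $R_t(m^w,e^*)\le R_t(f,e^*)+\varepsilon$ for all $t$. The environment that plays $w$ and then $e^*$ has the required property. $\square$

## E Proof of Theorem 4

Fix a policy and a bit sequence $y$. Let $\delta_t$ be the probability of quitting exactly at time $t$. It depends only on $y_0,\dots,y_{t-1}$. Put
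$$\ell_t=1-\sum_{i<t}\delta_i,\qquad c_t=\sum_{i<t}\delta_iy_i.$$
The expected reward at time $i$ is
$$\bar r_i=c_{i+1}+\ell_{i+1}(1-y_i).\tag{8}$$

*Upper bound.* Independent fair bits give every $\bar r_i$ mean $1/2$, which settles the case $\theta=0$. For $\theta>0$ we use a change of measure, as in lower bounds for change detection (Lai (1998)). Fix $p\in(p_\theta,1/2)$ and $\theta'\in(I(p),\theta)$.

Under $\mathbb P$, let the bits be independent with mean $p$. At least $T/k$ disjoint windows start by time $T$. So one of them, say $[t,t+k)$, satisfies $\mathbb E\Delta\le k/T$, where $\Delta=\ell_t-\ell_{t+k}$.

Obtain $\mathbb P'$ by changing the mean to $1-p$ inside this window, and let $\Lambda=d\mathbb P'/d\mathbb P$. By the law of large numbers, $(\ln\Lambda)/k\to I(p)$ in $\mathbb P'$-probability. Therefore
$$\mathbb E'\Delta\le e^{\theta'k}k/T+\mathbb P'(\Lambda>e^{\theta'k})\to0.$$

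Inside the window, (8) gives $\bar r_i\le c_t+\Delta+\ell_t(1-y_i)$. Moreover,
$$\mathbb E'c_t=p(1-\mathbb E'\ell_t),\qquad \mathbb E'[\ell_t(1-y_i)]=p\,\mathbb E'\ell_t.$$
The window average thus has mean at most $p+o(1)$, uniformly over policies. Some deterministic $y$ gives at most this mean. Now let $p\downarrow p_\theta$.

*Lower bound.* The policy combines the counter of Blackwell & Ferguson (1968) with the reflection at zero of Page (1954). Fix $p\in(0,p_\theta)$, and put $\lambda=(1-p)/p>1$. Define
$$q_0=\frac1{k(T+k)},\qquad q_{n+1}=\min\{\lambda q_n,\ q_n+k^{-3/2}\}.$$
Let $N$ be the first index with $q_N\ge k^{-5/6}$, and let $\Phi(n)=\sum_{j<n}q_j$. Note that $q_N\le2k^{-5/6}$.

Up to index $N$, the recursion makes at most $\log_\lambda(1/q_0)+1$ multiplicative steps and at most $k^{2/3}+1$ additive steps. At a multiplicative step, $q_n=(q_{n+1}-q_n)/(\lambda-1)$. Since $I(p)>\theta$, we obtain
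$$\frac Nk\le\frac\theta{\ln\lambda}+o(1)\le1-2p+o(1),\qquad\Phi(N)\le\frac{q_N}{\lambda-1}+(k^{2/3}+1)k^{-5/6}=o(1).\tag{9}$$

Start with $n_0=0$, and let $n_{i+1}$ be $n_i+2y_i-1$ clipped to $[0,N]$. The policy quits with unconditional probability $\delta_i=\min(\ell_i,q_{n_i})$, that is, with conditional probability $\delta_i/\ell_i$ while $\ell_i>0$.

For $n\ge1$ we have $pq_n\le(1-p)q_{n-1}$ and $q_n\le q_{n-1}+k^{-3/2}$. Also $q_0\le k^{-3/2}$. Checking upward, downward and clipped steps gives
$$q_{n_i}(y_i-p)\ge(1-p)\big(\Phi(n_{i+1})-\Phi(n_i)\big)-q_0,$$
$$q_{n_i}(y_i-\tfrac12)\ge\tfrac12\big(\Phi(n_{i+1})-\Phi(n_i)\big)-k^{-3/2}.$$

We have $\delta_i=q_{n_i}$ as long as $\ell_{i+1}>0$. After that, at most one $\delta_i$ is nonzero, and it is at most $q_N=o(1)$. Fix $t\le T$. Sum the first inequality from time $0$ and the second from time $t$, using only steps with $\ell_{i+1}>0$. For $t\le i<t+k$ this yields
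$$c_t\ge p(1-\ell_t)-o(1),\qquad c_{i+1}-c_t\ge\tfrac12(\ell_t-\ell_{i+1})-o(1),\tag{10}$$
uniformly in $y$, $t$ and $i$.

Next, $2y_i-1\le n_{i+1}-n_i+\mathbf 1\{n_i=N\}$. At most $1/q_N\le k^{5/6}$ steps have both $n_i=N$ and $\ell_{i+1}>0$. Hence $\sum_{i=t}^j(2y_i-1)\le N+k^{5/6}$ whenever $\ell_{j+1}>0$. Since $\ell$ is nonnegative and nonincreasing, summation by parts gives
$$\sum_{i=t}^{t+k-1}\ell_{i+1}(2y_i-1)\le\ell_t\,(N+k^{5/6}).\tag{11}$$

By (8) and (10),
$$\bar r_i\ge p(1-\ell_t)+\tfrac12\ell_t-\tfrac12\ell_{i+1}(2y_i-1)-o(1).$$
Averaging over the window and using (11) and (9), we get
$$\frac1k\sum_{i=t}^{t+k-1}\bar r_i\ge p(1-\ell_t)+\ell_t\Big(\frac12-\frac N{2k}\Big)-o(1)\ge p-o(1).$$
Now let $p\uparrow p_\theta$. $\square$

## F Proof of Theorem 5

The states are $s_0=X$, $Y$, and two absorbing states $\top$ and $\bot$. The reward is $1$ at $X$ and $\top$, and $0$ elsewhere.

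At $X$ the action is irrelevant. A mode sends the agent to $Y$ with probability $b^2$, to $\top$ with probability $\omega$, and otherwise leaves it at $X$. Here $0\le b\le1/2$ and $b^3\le\omega\le1/8$. The pairs $(b^2,\omega)$ form a compact convex set.

At $Y$ we use the hide-or-run game (Kumar & Shiau (1981)). The actions are *hide* and *run*, and the modes are *wait* and *throw*. The pair (hide, wait) stays at $Y$, the pair (run, throw) leads to $\bot$, and the other two pairs lead to $X$.

*Stationary policies.* Suppose the policy runs with probability $x$. If $x=0$, let the environment always wait, and put $x'=1$. Otherwise let it always throw, and put $x'=x$. Each entry into $Y$ then ends all reward with probability $x'$. With constant $b>0$ and $\omega=b^3$, the average return is $b/(b+x')$. This tends to $0$ with $b$, so $v(X)=0$.

*A policy with memory.* Fix $\eta\in(0,1]$. After entering $Y$ under parameter $b$, run with probability $\eta b$ at every step of that visit. Fix an environment, let $b_i$ be its parameter at time $i$, and let $\mu_i=\Pr(s_i=X)$. Since $\top$ is absorbing, $\sum_i\mu_ib_i^3\le1$.

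The first throw ends a visit. So a visit with parameter $b$ ends at $\bot$ with probability at most $\eta b$, and
$$\Pr(\text{reach }\bot)\le\sum_i\mu_ib_i^2\cdot\eta b_i\le\eta.$$
Each step ends the visit with probability at least $\min(\eta b,1-\eta b)=\eta b$. Hence
$$\Pr(s_t=Y)\le\sum_{i<t}\mu_ib_i^2(1-\eta b_i)^{t-1-i}.$$

The terms with $b_i\ge\eta^2$, summed over all $t$, contribute at most $\sum_{i:\,b_i\ge\eta^2}\mu_ib_i/\eta\le\eta^{-5}$. For the other terms, use $b^2e^{-\eta bj}\le(\eta j)^{-2}$. At each fixed $t$ they contribute at most
$$\eta^4+\sum_{j\ge1}\min\{\eta^4,(\eta j)^{-2}\}\le\eta^4+2\eta\le3\eta.$$

Every window therefore has expected reward per step at least $1-4\eta-\eta^{-5}/k$. Taking $\eta=k^{-1/6}$ completes the proof. $\square$
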